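# A SHORT PROOF OF THE CHARACTERIZATION OF THE RIEMANNIAN MEAN OF POSITIVE-DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moakher showed that the Riemannian mean of finitely many symmetric positive-definite matrices $P_1,\dots,P_m$ is the only positive-definite solution of $\sum_k \operatorname{Log}(P_k^{-1}X)=0$. We give a short proof of this result, including the existence and uniqueness of the mean. It uses the spectral theorem, compactness, and one-variable calculus. Curvature, geodesic convexity, and the derivative of the matrix logarithm are not needed. Uniqueness is obtained by subtracting the equations for two solutions $X$ and $Y$, multiplying by $Y^{-1}X-I$, and taking the trace.

**Key words.** geometric mean, positive-definite matrices, Karcher equation, trace inequalities

**AMS subject classifications.** 47A64, 26E60, 15A24, 15A45

## 1. Introduction

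The geometric mean of positive numbers $p_1,\dots,p_m$ is the minimizer of $\sum_k\ln^2(x/p_k)$ over $x>0$. Three observations explain why this minimizer is well defined. A minimum is attained, every minimizer satisfies $\sum_k\ln(x/p_k)=0$, and this equation cannot have two roots because the logarithm is strictly increasing.

For symmetric positive-definite $n\times n$ matrices, the role of $|\ln(x/p)|$ is played by the Riemannian distance

$$
\mathrm d(A,X)=\Big[\sum_{i=1}^n\ln^2\lambda_i\Big]^{1/2},\tag{1.1}
$$

where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A^{-1}X$. Moakher [10] and Bhatia and Holbrook [2] proposed the minimizer of $\sum_k\mathrm d(P_k,X)^2$ as the geometric mean of $P_1,\dots,P_m$. The main result of [10], Proposition 3.4 there, identifies it with the unique positive-definite solution of

$$
\sum_{k=1}^m\operatorname{Log}(P_k^{-1}X)=0,\tag{1.2}
$$

now called the Karcher equation.

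The difficult part of this result is uniqueness. In [10], the gradient of the objective function is computed from an integral formula for the derivative of the logarithm. Uniqueness then comes from the geodesic convexity of the distance [11] and from Karcher's theorem for nonpositively curved manifolds [7]. The matrix-analytic treatment in [2] and [1, Chapter 6] proves the required convexity. It differentiates the matrix exponential, shows that the exponential increases distances, and deduces the semiparallelogram law. Curvature or convexity remains the basis of later accounts [6, 15, 5]. Convexity can also be derived from log-majorization [14], or from an integral representation and a computation of the Riemannian Hessian [12]. A different approach, which extends to operators, approximates the solution of (1.2) by power means, themselves fixed points of contractions in the Thompson metric [9, 8, 12].

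We show that the three observations made for numbers already suffice for matrices. The third one takes the following form: for positive-definite $A,X,Y$ with $X\ne Y$,

$$
\operatorname{tr}\Big[(Y^{-1}X-I)\big(\operatorname{Log}(A^{-1}X)-\operatorname{Log}(A^{-1}Y)\big)\Big]>0.\tag{1.3}
$$

The factor $Y^{-1}X-I$ does not involve $A$. Adding the inequalities for $A=P_1,\dots,P_m$ therefore shows that (1.2) has at most one solution. The inequality itself reduces in a few lines to the monotonicity of the scalar logarithm.

The means of this reduction are classical. One expands a trace in two eigenbases, as in the proof of Klein's inequality and its generalizations [13]. For $A=I$, (1.3) is an inequality of that family. A close relative is the inequality $\operatorname{tr}[(X-Y)(f(X)-f(Y))]\ge0$ for increasing $f$ and symmetric $X,Y$; see Davis [4]. It does not serve our purpose, because passing to $A^{-1}X$ and $A^{-1}Y$ turns its first factor into $A^{-1}(X-Y)$, which changes with $A$. Our contribution is to use the factor $Y^{-1}X-I$ instead. We have not found this argument in the literature. The existence and first-order steps of the proof are standard, and we include them in full.

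Section 2 contains the trace formula and its consequences. The characterization of the mean is proved in section 3. No result from the works cited above is used in the proofs.

## 2. Preliminaries

We write $\mathcal S(n)$ for the real symmetric $n\times n$ matrices, $\mathcal P(n)$ for the open cone of positive-definite ones, and $\|\cdot\|_F$ for the Frobenius norm. The relation $X\le Y$ means that $Y-X$ is positive semidefinite.

### 2.1. Functions of matrices

If $M=C\operatorname{diag}(\lambda_i)C^{-1}$ with all $\lambda_i>0$, and $f$ is a real function on $(0,\infty)$, we set $f(M)=C\operatorname{diag}(f(\lambda_i))C^{-1}$. This is a polynomial in $M$, so it does not depend on the choice of $C$ and it respects similarity. For $f=\ln$ it is the principal logarithm $\operatorname{Log}M$.

For $A,X\in\mathcal P(n)$, the matrix $A^{-1}X$ is similar to each of the positive-definite matrices $A^{-1/2}XA^{-1/2}$ and $X^{1/2}A^{-1}X^{1/2}$, and

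$$
f(A^{-1}X)=A^{-1/2}f(A^{-1/2}XA^{-1/2})A^{1/2}=X^{-1/2}f(X^{1/2}A^{-1}X^{1/2})X^{1/2}.\tag{2.1}
$$

In particular,

$$
\mathrm d(A,X)^2=\operatorname{tr}\operatorname{Log}^2(A^{-1}X)=\|\operatorname{Log}(A^{-1/2}XA^{-1/2})\|_F^2 .
$$

In [10] the distance (1.1) is also written $\|\operatorname{Log}(A^{-1}X)\|_F$. Since $A^{-1}X$ need not be normal, that norm must be understood as the norm of the symmetric matrix above, which is how it is used in the proof there.

### 2.2. A trace formula

**Lemma 2.1.** *Let $A,X,Y\in\mathcal P(n)$, and let $x_1,\dots,x_n$ and $y_1,\dots,y_n$ be the eigenvalues of $A^{-1}X$ and $A^{-1}Y$. There are numbers $w_{ij}\ge0$ such that, for all real functions $f,g$ on $(0,\infty)$,*

$$
\operatorname{tr}\big[f(A^{-1}X)\,g(A^{-1}Y)\big]=\sum_{i,j}w_{ij}\,f(x_i)\,g(y_j).\tag{2.2}
$$

*Consequently,*

$$
\|A^{-1/2}(X-Y)A^{-1/2}\|_F^2=\sum_{i,j}w_{ij}\,(x_i-y_j)^2,\tag{2.3}
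$$

$$
\operatorname{tr}\big[(Y^{-1}X-I)\operatorname{Log}(A^{-1}X)\big]=\sum_{i,j}w_{ij}\,\frac{x_i-y_j}{y_j}\,\ln x_i,\tag{2.4}
$$

$$
\operatorname{tr}\big[(Y^{-1}X-I)\operatorname{Log}(A^{-1}Y)\big]=\sum_{i,j}w_{ij}\,\frac{x_i-y_j}{y_j}\,\ln y_j.\tag{2.5}
$$

*Proof.* Write $A^{-1/2}XA^{-1/2}=\sum_i x_iu_iu_i^T$ and $A^{-1/2}YA^{-1/2}=\sum_j y_jv_jv_j^T$, with orthonormal bases $(u_i)$ and $(v_j)$. By (2.1), the left side of (2.2) equals $\sum_{i,j}f(x_i)g(y_j)\operatorname{tr}(u_iu_i^Tv_jv_j^T)$. Thus (2.2) holds with $w_{ij}=(u_i^Tv_j)^2$.

Put $U=A^{-1}X$ and $V=A^{-1}Y$, so that $Y^{-1}X=V^{-1}U$. By cyclicity of the trace, the left sides of (2.3), (2.4), and (2.5) are, respectively,

$$
\operatorname{tr}[U^2-2UV+V^2],\qquad
\operatorname{tr}[(U\operatorname{Log}U)V^{-1}-\operatorname{Log}U],\qquad
\operatorname{tr}[U(V^{-1}\operatorname{Log}V)-\operatorname{Log}V].
$$

Apply (2.2) to each term, with $f=1$ or $g=1$ where a factor is missing. ∎

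The next proposition contains all that we need. Part (a) is the key inequality, and part (b) is the known first-order expansion of the squared distance.

**Proposition 2.2.** *Let $A,Y\in\mathcal P(n)$.*

(a) *Inequality (1.3) holds for every $X\in\mathcal P(n)$ with $X\neq Y$.*

(b) *As $X\to Y$ in $\mathcal P(n)$,*

$$
\mathrm d(A,X)^2-\mathrm d(A,Y)^2=2\operatorname{tr}\big[(Y^{-1}X-I)\operatorname{Log}(A^{-1}Y)\big]+O(\|X-Y\|_F^2).\tag{2.6}
$$

*Proof.* (a) By (2.4) and (2.5), the trace in (1.3) equals

$$
\sum_{i,j}\frac{w_{ij}}{y_j}\,(x_i-y_j)(\ln x_i-\ln y_j).
$$

Every term is nonnegative. Since $X\ne Y$, (2.3) provides a pair $i,j$ with $w_{ij}>0$ and $x_i\ne y_j$, and the corresponding term is positive.

(b) Let $\varphi(x)=\ln^2x$, so that $\varphi'(y)=2(\ln y)/y$. By (2.2) and (2.5), the remainder in (2.6) equals

$$
\sum_{i,j}w_{ij}\big[\varphi(x_i)-\varphi(y_j)-\varphi'(y_j)(x_i-y_j)\big].
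$$

For $X$ near $Y$, all $x_i$ and $y_j$ lie in a fixed compact subinterval of $(0,\infty)$. By Taylor's theorem, each bracket is then at most a constant times $(x_i-y_j)^2$ in absolute value. Now use (2.3). ∎

### 2.3. Lengths of curves

A reader who takes (1.1) as the definition of $\mathrm d$ may go directly to section 3. For completeness, we check the classical fact that (1.1) is the distance of the Riemannian metric $\|H\|_P=\|P^{-1/2}HP^{-1/2}\|_F$.

**Proposition 2.3.** *For $A,X\in\mathcal P(n)$, the least value of $\int_0^1\|\dot\Gamma\|_\Gamma\,dt$ over piecewise $C^1$ curves $\Gamma$ in $\mathcal P(n)$ from $A$ to $X$ is $\mathrm d(A,X)$.*

*Proof.* Let $h(t)=\mathrm d(A,\Gamma(t))^2$. On each smooth piece of $\Gamma$, (2.6), (2.1), and the Cauchy–Schwarz inequality give

$$
\dot h=2\operatorname{tr}\big[\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}\operatorname{Log}(\Gamma^{1/2}A^{-1}\Gamma^{1/2})\big]\le2\|\dot\Gamma\|_\Gamma\sqrt h .
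$$

Hence $\frac{d}{dt}\sqrt{h+\varepsilon}\le\|\dot\Gamma\|_\Gamma$ for every $\varepsilon>0$. Integrating and letting $\varepsilon\to0$ shows that the length is at least $\mathrm d(A,X)$. Equality holds for $\Gamma(t)=A^{1/2}e^{tS}A^{1/2}$ with $S=\operatorname{Log}(A^{-1/2}XA^{-1/2})$, since this curve has constant speed $\|S\|_F$. ∎

## 3. The Riemannian mean and its characterization

Fix $P_1,\dots,P_m\in\mathcal P(n)$, and for $X\in\mathcal P(n)$ put

$$
G(X)=\sum_{k=1}^m\mathrm d(P_k,X)^2,\qquad L(X)=\sum_{k=1}^m\operatorname{Log}(P_k^{-1}X).
$$

**Definition 3.1.** *A Riemannian mean of $P_1,\dots,P_m$ is a global minimizer of $G$ on $\mathcal P(n)$.*

**Proposition 3.2** (Moakher [10]). *Any matrices $P_1,\dots,P_m\in\mathcal P(n)$ have exactly one Riemannian mean. It satisfies (1.2), and no other element of $\mathcal P(n)$ does.*

*Proof.* *A minimizer exists.* Let $c=G(P_1)^{1/2}$. The set

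$$
K=\{X\in\mathcal S(n):e^{-c}P_1\le X\le e^{c}P_1\}
$$

is a compact subset of $\mathcal P(n)$ containing $P_1$. If $X\in\mathcal P(n)\setminus K$, then $P_1^{-1}X$ has an eigenvalue $\lambda$ with $|\ln\lambda|>c$, so $G(X)>G(P_1)$. The function $G$ is continuous by (2.6). It therefore has a minimizer on $K$, and this is a global minimizer.

*Every minimizer solves (1.2).* Let $Y$ be a minimizer. By (2.1), the matrix $S=Y^{1/2}L(Y)Y^{-1/2}$ is symmetric. Hence $X_t=Y^{1/2}(I-tS)Y^{1/2}$ lies in $\mathcal P(n)$ for small $t>0$, and $Y^{-1}X_t-I=-tL(Y)$. Summing (2.6) over $A=P_1,\dots,P_m$ gives

$$
0\le G(X_t)-G(Y)=-2t\operatorname{tr}\big[L(Y)^2\big]+O(t^2)=-2t\|S\|_F^2+O(t^2).
$$

Thus $S=0$, and so $L(Y)=0$.

*Equation (1.2) has at most one solution.* If $X\ne Y$ in $\mathcal P(n)$, then summing (1.3) over $A=P_1,\dots,P_m$ gives

$$
\operatorname{tr}\big[(Y^{-1}X-I)\big(L(X)-L(Y)\big)\big]>0 .
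$$

Therefore $L(X)\ne L(Y)$.

The minimizers thus form a nonempty subset of the solution set of (1.2), and the solution set has at most one element. The two sets coincide and consist of a single matrix. ∎

The perturbation $X_t=Y-tYL(Y)$ in the second step is one step of the Richardson-like iteration of Bini and Iannazzo [3].

*Remark* 3.3. The proof applies to Hermitian positive-definite matrices, with conjugate transposes and $w_{ij}=|u_i^*v_j|^2$. It also applies when the sums defining $G$ and $L$ carry positive weights $\omega_k$. In that case one takes $c=(G(P_1)/\omega_1)^{1/2}$ in the first step.

*Remark* 3.4. Identities (2.4) and (2.5) remain valid with any real function in place of the logarithm, and Proposition 2.2(a) uses only that the logarithm is strictly increasing. Hence, for arbitrary strictly increasing functions $g_1,\dots,g_m$ on $(0,\infty)$, the equation $\sum_kg_k(P_k^{-1}X)=0$ has at most one solution in $\mathcal P(n)$. For normalized operator monotone functions, Pálfia [12] proved both existence and uniqueness, also in infinite dimensions.

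## 4. Conclusion

The Riemannian mean of positive-definite matrices is unique for the same reason as the geometric mean of positive numbers: the scalar logarithm is strictly increasing. The factor $Y^{-1}X-I$ carries this fact over to matrices for all the $P_k$ at once, and the same trace formula gives the first-order condition.

The argument uses the trace and compactness, so it is confined to finite dimensions. It does not address the convexity of $G$ along geodesics or the monotonicity of the mean in the matrices $P_k$, for which we refer to [1, 2] and [9], respectively.

## References

[1] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, Princeton, NJ, 2007.

[2] R. Bhatia and J. Holbrook, *Riemannian geometry and matrix geometric means*, Linear Algebra Appl., 413 (2006), pp. 594–618.

[3] D. A. Bini and B. Iannazzo, *Computing the Karcher mean of symmetric positive definite matrices*, Linear Algebra Appl., 438 (2013), pp. 1700–1710.

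[4] C. Davis, *An inequality for traces of matrix functions*, Czechoslovak Math. J., 15 (1965), pp. 37–41.

[5] S. Ferri, V. Loi, S. Serra-Capizzano, and G. Tento, *Karcher means of structured matrices are asymptotically structured: A study via Schatten estimates for the additive Richardson iteration*, preprint, arXiv:2611.27335, 2026.

[6] F. Hiai and Y. Lim, *Log-majorization and Lie–Trotter formula for the Cartan barycenter on probability measure spaces*, arXiv:1609.08909, 2016.

[7] H. Karcher, *Riemannian center of mass and mollifier smoothing*, Comm. Pure Appl. Math., 30 (1977), pp. 509–541.

[8] J. Lawson and Y. Lim, *Karcher means and Karcher equations of positive definite operators*, Trans. Amer. Math. Soc. Ser. B, 1 (2014), pp. 1–22.

[9] Y. Lim and M. Pálfia, *Matrix power means and the Karcher mean*, J. Funct. Anal., 262 (2012), pp. 1498–1514.

[10] M. Moakher, *A differential geometric approach to the geometric mean of symmetric positive-definite matrices*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 735–747.

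[11] G. D. Mostow, *Strong Rigidity of Locally Symmetric Spaces*, Ann. Math. Stud. 78, Princeton University Press, Princeton, NJ, 1973.

[12] M. Pálfia, *Operator means of probability measures and generalized Karcher equations*, arXiv:1601.06777, 2016.

[13] D. Petz, *A survey of certain trace inequalities*, Banach Center Publ., 30 (1994), pp. 287–298.

[14] S. Sra and R. Hosseini, *Conic geometric optimisation on the manifold of positive definite matrices*, arXiv:1312.1039, 2013.

[15] T. Zhang, *A majorization-minimization algorithm for computing the Karcher mean of positive definite matrices*, arXiv:1312.4654, 2013.
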